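# The Optimal Order of Adaptive Set-Membership Localization of Separated Sources Using Acoustic Energy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise is unknown but bounded, acoustic energy measurements yield sets that are guaranteed to contain the sources. We ask how fast these sets can shrink if each sensor may be placed anywhere after the earlier readings have been seen. The noise bound is fixed, the power law is assumed to hold at all distances, and the $N$ sources lie in known disjoint ellipsoids in $\mathbb R^d$. We prove that the least number of sensors that guarantees accuracy $\delta$ is asymptotic to $N\ln\ln(1/\delta)/\ln\lambda$, where $\lambda>1$ solves
$$\lambda^m(\lambda^d-1)=a .$$
Here $m=0$ if the energies and the decay factor $a$ are known, and $m=1$ if only $a$ is known. If each source has an unknown energy and its own unknown decay factor in an interval with left endpoint $a$, then $m=2$. For $m\le1$ the count is exact up to an additive constant. A secant-like algorithm that retains $d+m$ readings attains it, and the lower bound covers all deterministic strategies. If several sources share one unknown decay factor, we bound the leading coefficient within a gap independent of $N$.

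## 1. Introduction

Energy readings are cheap to collect and need no precise synchronization, so they are widely used to locate acoustic sources with sensor networks. The standard model adds up the contributions of the sources, each decaying as a power of the distance (see [2], [3]).

If only a bound on the noise is available, set-membership estimation [4] applies. Meng et al. [1] developed this approach for several sources. They shrink a bounding ellipsoid for each source by semidefinite programming, with unknown energies and with a decay factor that is known or confined to an interval. Their sensors are fixed, and they name sensor management and placement as future work. Their remainder bounds become infinite when a sensor enters a bounding ellipsoid. Yet a nearby sensor is also very informative: at distance $R$, with decay factor $a$ and known energy, a bounded reading error causes a range error of only $O(R^{1+a})$. This suggests the following question. *If the sensors may follow the shrinking ellipsoids, what is the best possible order of convergence, and how much is lost by not knowing the energies or the decay factor?*

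Sensor placement has been studied in several related settings. Optimal geometries under statistical criteria are described in [7]. Calafiore [5], [6] treats set-membership localization and anchor selection for range measurements, and [8] treats active localization from bearings with bounded errors. Search with binary answers takes a number of probes logarithmic in the resolution (see [9], [10]). Adaptive location of singularities is studied probabilistically in [12]. The closest phenomenon that we know of is due to Lecomte, Ódor and Thiran [11]. They show that, at constant delay variance, order $\log\log n$ adaptive queries are necessary and sufficient to find the source of a diffusion on a path with $n$ nodes. There too, nearer queries are more accurate. That problem is one-dimensional and stochastic, and its bounds match up to constant factors. We know of no result on the optimal adaptive order for the acoustic energy model.

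In this paper, we answer the question for sources with disjoint initial ellipsoids and freely placed sensors. First, we give an algorithm whose guaranteed radius decreases doubly exponentially. Its order is the root $\lambda$ above, where $m$ counts the unknown parameters of a source other than its position. Next, we prove that no deterministic strategy has a higher order. Finally, we show that a shared unknown decay factor raises the leading coefficient by an amount bounded independently of $N$. We do not determine that coefficient exactly when $N\ge2$.

The lower bound is the main difficulty. The feasible sets are thin and curved, and a strategy can try to cancel the unknown energy and decay factor by placing sensors at nearly equal distances from the source. We follow the feasible set through holomorphic charts, an idea borrowed from analytic reparametrization [15], and use interlacing of singular values. The reuse of old readings and the notion of an optimal order come from the theory of root finding (see [13], [14]).

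Section 2 states the problem. Section 3 gives the algorithm, and Section 4 proves its optimality. Section 5 treats a shared unknown decay factor. Section 6 lists numerical values, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Acoustic Energy Attenuation Model

Let $d\ge1$. We use the model of [1] with unit gains, and allow the decay factor to depend on the source. A sensor at $r_l\in\mathbb R^d$ reads
$$y_l=\sum_{n=1}^N\frac{s_n}{\|\rho_n-r_l\|^{\alpha_n}}+\varepsilon_l,\qquad|\varepsilon_l|\le\epsilon, \tag{1}$$
where $\epsilon>0$ is fixed. A sensor placed exactly on a source reads $+\infty$.

The position $\rho_n$ lies in a known closed ellipsoid $\mathcal E_n$ with nonempty interior, and these ellipsoids are pairwise disjoint. Fix $0<\underline s<\bar s$ and $0<a<\bar a$. The energies satisfy $s_n\in[\underline s,\bar s]$. We consider four models.

- $\mathrm M_0$: the $s_n$ are known and all $\alpha_n=a$.
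- $\mathrm M_1$: the $s_n$ are unknown and all $\alpha_n=a$.
- $\mathrm M_2$: the $s_n$ and the individual factors $\alpha_n\in[a,\bar a]$ are unknown.
- $\mathrm M_*$: the $s_n$ and one shared factor $\alpha_1=\dots=\alpha_N\in[a,\bar a]$ are unknown.

The two settings of [1] are $\mathrm M_1$ and $\mathrm M_*$. For $N=1$, the models $\mathrm M_*$ and $\mathrm M_2$ coincide.

### 2.2 Adaptive Localization Problem

A *strategy* chooses each $r_l$ as a function of $y_1,\dots,y_{l-1}$. After $L$ readings it outputs $N$ balls of radius $\delta$. The $n$-th ball must contain $\rho_n$ for all admissible parameters and all admissible noise. Let $L_m(\delta)$ be the least $L$ for which such a strategy exists in model $\mathrm M_m$. Only sensors are counted, and computation is unrestricted.

For $m=0,1,2$, let $\lambda_m=\lambda_m(a)$ be the unique root in $(1,\infty)$ of
$$\lambda^m(\lambda^d-1)=a. \tag{2}$$
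It is continuous and increasing in $a$, and $\lambda_0>\lambda_1>\lambda_2$.

When one source is under discussion, we drop its index and write
$$\sigma=\ln s,\qquad \ell_k(\rho)=-\ln\|\rho-r_k\|.$$
Its contribution to $y_k$ is then $e^{\sigma+\alpha\ell_k(\rho)}$. The letter $C$ denotes positive constants that may change from line to line. They depend on the fixed data, but not on the step, the readings or $\delta$. Throughout, $\delta$ is small.

**Remark 1.** Without adaptation, at least $C^{-1}\delta^{-d/(1+a)}$ sensors are needed. Indeed, $L$ fixed sensors leave empty some ball in $\mathcal E_1$ of radius $h=C^{-1}L^{-1/d}$. Moving a source with decay factor $a$ a distance $C^{-1}h^{1+a}$ from the center of this ball changes no reading by more than $\epsilon$.

## 3. Adaptive Localization Algorithm

In this section, the sources are localized one after another. Since the ellipsoids are disjoint, there are constants $\Delta_0,E>0$ such that every sensor within $\Delta_0$ of the ellipsoid of the current source satisfies
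$$|y_l-e^{\sigma+\alpha\ell_l(\rho)}|\le E. \tag{3}$$
Thus the other sources are absorbed into the noise.

Let $\lambda=\lambda_m$, let $\eta\in(0,1)$, and put $R_k=\eta^{1+\lambda^k}$ for $k\ge0$. By (2),
$$R_{k-d+1}R_{k-d-m+1}^{\,a}=\eta^aR_{k+1},\qquad R_{k+1}\le\eta^{\lambda-1}R_k . \tag{4}$$
Let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the standard basis of $\mathbb R^d$.

> **Algorithm 1** (one source, model $\mathrm M_m$).
>
> 1. By a grid search, find a point within $R_{d+m}$ of the source. Set $c_1,\dots,c_{d+m}$ equal to this point.
> 2. For $k=1,2,\dots$:
>    - Take the reading $y_k$ at $r_k=c_k+(2d+1)R_k\mathbf e_k$.
>    - If $k\ge d+m$, let $\mathcal F_k$ be the set of admissible triples $(\rho,\sigma,\alpha)$ that satisfy (3) and $\|\rho-c_l\|\le R_l$ for $k-d-m<l\le k$. Let $c_{k+1}$ be the position of any element of $\mathcal F_k$. If $R_{k+1}\le\delta$, output the ball of radius $\delta$ about $c_{k+1}$ and stop.

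**Proposition 1.** *Let $m\in\{0,1,2\}$, and fix $\eta$ sufficiently small in terms of the data. Then $\mathcal F_k$ always contains the true parameters, and the true position satisfies $\|\rho-c_k\|\le R_k$ for all $k$. If $m=2$, the decay factors occurring in $\mathcal F_k$ differ by at most $CR_{k-d-1}^{\,a}$. Consequently,*
$$L_m(\delta)\le\frac{N\ln\ln(1/\delta)}{\ln\lambda_m}+C .$$

**Proof.** See Appendix A.

**Remark 2.** For $m\ge1$, each reading has two roles. While it is among the $d$ newest readings, it measures a coordinate. Later, when the position is known far more accurately, it calibrates the energy and the decay factor. For $d=m=a=1$, equation (2) gives the golden ratio, as in the secant method.

## 4. Optimality of the Order

In this section, we construct an adversary who supplies the readings while keeping a large set of parameters feasible.

Let $U$ be the open unit polydisc in $\mathbb C^d$, and let $Q=(-1,1)^d$. A map on $U$ is *real holomorphic* if it is holomorphic and takes real values on $Q$. We use three further terms.

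- A function $h$ is *flat with level* $\gamma\in\mathbb R\setminus\{0\}$ if $|h-\gamma|\le|\gamma|/10$ on $U$.
- A *zoom of ratio* $\kappa\in(0,1]$ is a map $t\mapsto x+\kappa t$, with $x$ real, that sends $U$ into $U$.
- A *cut of type* $(\omega,q)$ is a real holomorphic map $T:U\to U$ with $\|DT\|\le1$ on $U$ such that, at each $t\in Q$,
$$|\det DT(t)|\ge e^{-q-d\omega},\qquad \|DT(t)v\|\ge e^{-\omega}\|v\|\ \text{ for all $v$ in some hyperplane of }\mathbb R^d .$$

A zoom of ratio $\kappa$ is a cut of type $(\ln(1/\kappa),q)$ for every $q\ge0$. Composing a cut with such a zoom adds $\ln(1/\kappa)$ to $\omega$.

**Lemma 1.** *Let $w\ge2$. Consider at most $d^2$ real holomorphic functions, each bounded in modulus by $e^w$. There is a zoom of ratio at least $w^{-C}$ after which each function is flat or is bounded in modulus by $e^{-w}$. Here $C$ depends only on $d$.*

**Lemma 2.** *Let $G$ be real holomorphic with $|G|\le C_0$, and let $q\ge2$. There is a cut $T$ of type $(C\ln q,q)$ such that $|G\circ T-G(T(0))|\le e^{-q}$ on $U$. Here $C$ depends only on $d$ and $C_0$.*

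**Proof.** See Appendix B for both lemmas.

The lemmas lead to an adversary for one source.

**Proposition 2.** *Let $m\in\{0,1,2\}$, and let $\mathcal V$ be a neighborhood of a triple $(\rho^0,\sigma^0,\alpha^0)$ with $\alpha^0>0$. Put $a'=\alpha^0$ if $m\le1$, and fix any $a'>\alpha^0$ if $m=2$. There is a rule that answers successive sensors $r_1,r_2,\dots$, all within distance $1/2$ of $\rho^0$, by numbers $z_1,z_2,\dots$ with the following property.*

*After any $K$ answers there is a set $\mathcal X_K\subset\mathcal V$, on which $\alpha=\alpha^0$ if $m\le1$ and $\sigma=\sigma^0$ if $m=0$, such that:*

*(a) $|e^{z_k}-e^{\sigma+\alpha\ell_k(\rho)}|\le\epsilon/2$ on $\mathcal X_K$ for $1\le k\le K$;*

*(b) two positions in $\mathcal X_K$ are at distance at least $\exp(-C\lambda_m(a')^K)$.*

*The constant $C$ is independent of $K$ and of the sensors.*

**Proof.** See Appendix C.

**Remark 3.** Let $e^{-\beta_k}$ be the size of the adversary's position set before reading $k$, and let $B_k=\beta_1+\dots+\beta_k$. The proof establishes two facts, up to lower-order terms. Reading $k$ lowers the logarithm of the volume of this set by at most $a'\beta_{k-m}$. Also, the product of the next $d$ sizes is at least the present volume. Together they give $B_{k+d}-B_k\lesssim a'B_{k-m}$, whose characteristic equation is (2).

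Propositions 1 and 2 yield the main result.

**Theorem 1.** *Under the assumptions of Section 2, as $\delta\to0$,*
$$L_m(\delta)=\frac{N\ln\ln(1/\delta)}{\ln\lambda_m}+O(1)\quad(m=0,1),\qquad L_2(\delta)=(1+o(1))\frac{N\ln\ln(1/\delta)}{\ln\lambda_2}.$$

**Proof.** See Appendix D.

## 5. A Shared Decay Factor That Is Unknown but Bounded

In model $\mathrm M_*$, one source can calibrate the decay factor for all the others.

**Proposition 3.** *Under the assumptions of Section 2,*
$$\frac{N}{\ln\lambda_1}\ln\ln\frac1\delta-C\ \le\ L_*(\delta)\ \le\ \Big(\frac{N-1}{\ln\lambda_1}+\frac1{\ln\lambda_2}\Big)\ln\ln\frac1\delta+C .$$

**Proof.** See Appendix E.

**Remark 4.** For $N=1$, the upper coefficient is exact by Theorem 1. For $N\ge2$, we do not claim that either coefficient is exact. Their difference does not depend on $N$.

## 6. Numerical Values

Table 1 lists the roots of (2) at the ends of the usual range $2\le a\le4$.

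**Table 1.** Optimal order per sensor for one source.

| $d$ | $a$ | $\lambda_0$ | $\lambda_1$ | $\lambda_2$ |
|---|---|---|---|---|
| 2 | 2 | 1.732 | 1.521 | 1.414 |
| 2 | 4 | 2.236 | 1.796 | 1.600 |
| 3 | 2 | 1.442 | 1.353 | 1.298 |
| 3 | 4 | 1.710 | 1.534 | 1.434 |

We make the following observations.

- For $d=a=2$ we have $\lambda_0=\sqrt3$ and $\lambda_2=\sqrt2$. The coefficients $1/\ln\lambda_m$ are $1.82$, $2.38$ and $2.89$, and the gap in Proposition 3 is about $0.50$.
- Reusing readings matters. In $\mathrm M_1$, spending $d+1$ fresh readings to pass from radius $R$ to radius $R^{1+a}$ would give order $(1+a)^{1/(d+1)}$. This is less than $\lambda_1$, because $\lambda_1^{d+1}=\lambda_1+a$.
- The noise bound and the distances between the ellipsoids do not affect the order.
- The results concern model (1), with point sources and exact sensor positions. In practice the recursion must stop when $R_k$ reaches the size of the source or the positioning error.

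## 7. Conclusion

For sources in disjoint initial ellipsoids, freely and adaptively placed energy sensors give doubly exponential convergence under a fixed noise bound. The optimal order is the root of $\lambda^m(\lambda^d-1)=a$, so each additional unknown parameter of a source acts as a delay of one reading. Two problems remain open: the exact coefficient when several sources share an unknown decay factor, and the optimal order when sources may be arbitrarily close together.

## Appendix A. Proof of Proposition 1

*Grid search.* Put $R=R_{d+m}$, and place sensors on a finite $h$-net of the ellipsoid, with $h\le1$. By (3), the largest reading is at least $\underline s h^{-a}-E$. A sensor farther than $R$ from the source reads at most $\bar sR^{-\bar a}+E$. For small $h$, the sensor with the largest reading is therefore within $R$ of the source. The size of the net does not depend on $\delta$.

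*Induction.* In this part, constants are also independent of $\eta$. Assume $(2d+2)\eta\le\min\{1,\Delta_0\}$. If the first $k$ balls contain the source, then (3) applies and $\mathcal F_k$ contains the true parameters. It is thus enough to show that any two elements $(\rho,\sigma,\alpha)$ and $(\rho',\sigma',\alpha')$ of $\mathcal F_k$ satisfy $\|\rho'-\rho\|\le R_{k+1}$.

Put $j=k-d$ and $v=\rho'-\rho$. For $j-m<l\le k$, put
$$\chi_l=\ell_l(\rho')-\ell_l(\rho),\qquad \nu_l=(\sigma'-\sigma)+(\alpha'-\alpha)\ell_l(\rho).$$
On the ball of radius $R_l$ about $c_l$, the distance to $r_l$ lies in $[2dR_l,(2d+2)R_l]$. So both predicted contributions are at least $C^{-1}R_l^{-a}$, and they differ by at most $2E$. Taking logarithms gives
$$|\nu_l+\alpha'\chi_l|\le CR_l^a. \tag{5}$$

On the same ball, $\nabla\ell_l(x)=(r_l-x)/\|r_l-x\|^2$. The identity $\big\|\xi/\|\xi\|^2-\mathbf e_l\big\|=\|\xi-\mathbf e_l\|/\|\xi\|$ gives
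$$\|(2d+1)R_l\nabla\ell_l-\mathbf e_l\|\le\frac1{2d}.$$
Integrate along the segment from $\rho$ to $\rho'$. Since $|\langle\mathbf e_l,v\rangle|\ge\|v\|/d$ for some $l$ with $j<l\le k$, we obtain
$$|\chi_l|\le\frac{\|v\|}{R_l}\quad(j-m<l\le k),\qquad \|v\|\le CR_{j+1}\max_{j<l\le k}|\chi_l|. \tag{6}$$

Let $W=R_{j-m+1}^a+\|v\|/R_j$. We claim that
$$|\nu_l|\le CW\qquad(j<l\le k). \tag{7}$$
For $m=0$ we have $\nu_l=0$. For $m=1$ we have $\nu_l=\nu_j$, and (5) and (6) at index $j$ give the claim.

For $m=2$, the same inequalities give $|\nu_{j-1}|,|\nu_j|\le CW$. Moreover, $\ell_l(\rho)=(1+\lambda^l)\ln(1/\eta)+O(1)$. For small $\eta$ it follows that
$$\ell_j(\rho)-\ell_{j-1}(\rho)\ge1,\qquad |\ell_l(\rho)-\ell_j(\rho)|\le C\big(\ell_j(\rho)-\ell_{j-1}(\rho)\big)\quad(j<l\le k).$$
Since $\nu_l$ is an affine function of $\ell_l(\rho)$, this proves (7). It also shows that $|\alpha'-\alpha|\le CW$.

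By (5), (7) and $\alpha'\ge a$, we have $|\chi_l|\le CW$ for $j<l\le k$. Hence $\|v\|\le CR_{j+1}W$ by (6). For small $\eta$, (4) gives
$$\|v\|/R_j\le C\eta^{\lambda-1}W\le W/2 .$$
Therefore $W\le2R_{j-m+1}^a$, which proves the statement on decay factors. By (4) again,
$$\|v\|\le CR_{j+1}R_{j-m+1}^a=C\eta^aR_{k+1}\le R_{k+1}.$$

*Count.* With $\eta$ now fixed, the algorithm stops after at most $\ln\ln(1/\delta)/\ln\lambda+C$ readings. Apply it to each source. $\square$

## Appendix B. Proofs of Lemmas 1 and 2

*Lemma 1.* Both alternatives survive later zooms, so it suffices to treat one function $h$. Put $\nu=\lceil3w\rceil+8$, and let $g$ be the sum of the Taylor terms of $h$ of degree less than $\nu$. The homogeneous term of degree $i$ is bounded by $e^w2^{-i}$ on $\frac12U$. Hence, on $\frac12U$,
$$|h-g|\le e^w2^{1-\nu}\le e^{-w}/100 .$$

Let $x$ maximize $|g|$ on $[-\frac14,\frac14]^d$, and put $\gamma=g(x)$. Markov's inequality [16] states that a polynomial $f$ of degree at most $\nu$ satisfies $\max_I|f'|\le2\nu^2|I|^{-1}\max_I|f|$ on any interval $I$. Thus each partial derivative of $g$ of order $i$ is at most $(4\nu^2)^i|\gamma|$ in modulus at $x$. Taylor's formula gives, for complex $z$ with $\|z\|_1\le1/(100\nu^2)$,
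$$|g(x+z)-\gamma|\le|\gamma|\big(e^{4\nu^2\|z\|_1}-1\big)\le|\gamma|/20 .$$
Zoom about $x$ with ratio $1/(100d\nu^2)$. If $|\gamma|\le e^{-w}/2$, then $|h|\le e^{-w}$ on the image. Otherwise $|h-\gamma|\le|\gamma|/20+|\gamma|/50$ there, and $h$ becomes flat. $\square$

*Lemma 2.* After a zoom of ratio $1/2$ about $0$, the partial derivatives of $G$ are bounded by $C_0$, by Cauchy's estimate. Apply Lemma 1 to them with $w=q+d+C_0$, and write $G$ for the zoomed function. Its partial derivatives are still bounded by $C_0$, and each is flat or bounded by $e^{-w}$.

Let $\mu=\max_i\sup_U|\partial_iG|$. If $\mu\le e^{-w}$, then $|G-G(0)|\le de^{-w}\le e^{-q}$, and the zooms suffice. Otherwise a derivative attaining $\mu$ is flat. We may take it to be $\partial_dG$. Its level $\gamma$ satisfies $\mu/1.1\le|\gamma|\le2C_0$.

Put $c=1/(4d)$. For $(t',u)\in cU$, where $t'\in\mathbb C^{d-1}$, consider the map
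$$x\mapsto x+u-\frac{G(t',x)-G(0)}{\gamma}.$$
Its derivative has modulus at most $1/10$, and its value at $0$ has modulus at most $1.1dc<0.3$. It is therefore a contraction of the disc $|x|\le1/2$ into itself. Its fixed point $\psi(t',u)$ is holomorphic, is real for real arguments, and satisfies
$$\psi(0,0)=0,\qquad G(t',\psi(t',u))=G(0)+\gamma u .$$
By implicit differentiation, all first derivatives of $\psi$ have modulus at most $2$, and $|\partial_u\psi|\ge1/2$.

Let $\vartheta=\min\{1,e^{-q}/|\gamma|\}$, so that $\vartheta\ge e^{-q}/C$. Define
$$\Psi(t)=\big(ct',\psi(ct',c\vartheta t_d)\big),\qquad t=(t',t_d)\in U.$$
Then $\Psi(0)=0$ and $|G\circ\Psi-G(0)|\le e^{-q}$. Moreover, $\|D\Psi\|\le2cd\le1$ and $|\det D\Psi|\ge c^d\vartheta/2$. Finally, $\|D\Psi\,v\|\ge c\|v\|$ whenever $v_d=0$. The zooms composed with $\Psi$ give the required cut. $\square$

## Appendix C. Proof of Proposition 2

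After $k$ answers the adversary holds a real holomorphic chart $\phi_k:U\to\mathbb C^d$ and numbers $b_k\ge1$ and $P_k\ge k+2$. Both sequences are nondecreasing, and
$$\|D\phi_k\|\le1\ \text{ on }U,\qquad |\det D\phi_k|\ge e^{-P_k}\ \text{ on }Q .$$
The function $\ell_k\circ\phi_k$ will extend holomorphically from $Q$ to $U$. We denote the extension by $\ell_k$ as well. If $m=2$, the adversary also holds a real holomorphic function $A_k$. With a large constant $C_1$, put
$$q_k=a'b_k+k+C_1,\qquad p_k=q_{k-1}+\ln(2b_k+4).$$
Both sequences increase by at least $1$ at each step.

Let $\mathcal X_k$ consist of the triples $(\phi_k(t),\sigma,\alpha)$ with $t\in Q$ and
$$|\sigma+\alpha\ell_k(t)-z_k|\le e^{-q_k},\qquad\text{and, if }m=2,\quad |\alpha-A_k(t)|\le e^{-p_k}. \tag{8}$$
Here $\alpha=\alpha^0$ if $m\le1$, and $\sigma=\sigma^0$ if $m=0$. We shall ensure that $\mathcal X_k\subset\mathcal X_{k-1}$ and that every $t\in Q$ occurs in $\mathcal X_k$. The latter is automatic if $m\ge1$.

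Start with
$$\phi_0(t)=\rho^0+Rt,\quad \ell_0=0,\quad z_0=\sigma^0,\quad A_0=\alpha^0,\quad b_{-1}=b_0=1,\quad P_0=2+d\ln(1/R).$$
Choose $R\le1/(2d)$ small and $C_1\ge3$ large, so that $\mathcal X_0\subset\mathcal V$ and $2e^{\sigma^0+1-C_1}\le\epsilon/2$, and so that $0<\alpha\le a'$ and $\sigma\le\sigma^0+1$ on $\mathcal X_0$.

Whenever a zoom or cut is applied below, the chart and all stored functions are composed with it and keep their names.

*Step 1: moving away from the sensor $r_k$.* Apply Lemma 1 to the entries of $D\phi_{k-1}$, with $w=P_{k-1}+d$. Let $Z$ be the resulting zoom and $\kappa$ its ratio. Let $\mu$ be the largest supremum of the moduli of these entries on $Z(U)$. At real points $\|D\phi_{k-1}\|\ge e^{-P_{k-1}}$, so $\mu\ge e^{-P_{k-1}}/d>e^{-w}$.

An entry attaining $\mu$ is therefore flat after the zoom. On $Z(Q)$ it has constant sign and modulus at least $0.8\mu$. If it lies in column $j$, the zoomed chart sends the two points $\pm\mathbf e_j/2$ to positions at least $0.8\kappa\mu$ apart. One of these positions is at a distance $\tau_k\ge0.4\kappa\mu$ from $r_k$. Also $\tau_k\le1$.

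Zoom about the corresponding point with ratio $1/(25d^2)$. The chart $\phi$ now satisfies $\|\phi-\phi(0)\|\le\kappa\mu/25\le\tau_k/10$ on $U$. Hence
$$\sum_i(\phi_i-r_{k,i})^2=\tau_k^2(1+\xi),\qquad|\xi|\le0.21 .$$
Thus $\ell_k=-\ln\tau_k-\frac12\ln(1+\xi)$ is holomorphic, and $|\ell_k+\ln\tau_k|\le1$.

Put $b_k=\max\{b_{k-1},1-\ln\tau_k\}$, so that $\ell_k\le b_k$ on $Q$. Since $\|D\phi_{k-1}\|\le d\mu$ on $Z(U)$,
$$1-\ln\tau_k\le-\ln\|D\phi_{k-1}(t)\|+C\ln P_{k-1}\qquad(t\in Z(Q)), \tag{9}$$
where $\phi_{k-1}$ means the chart before the zooms. In particular, $b_k,q_k,p_k\le CP_{k-1}$. The function $h=\ell_k-\ell_{k-1}$ satisfies
$$|h-h(0)|\le4,\qquad |h|\le b_k+2 .$$

*Step 2: choosing the answer.* In the definitions of $z_k$ and $A_k$, values at $0$ are taken after the cut.

(i) Let $m=0$. Apply Lemma 2 to $G=\alpha^0(\ell_k+\ln\tau_k)$ with $q=q_k$. Set $z_k=\sigma^0+\alpha^0\ell_k(0)$. Then (8) holds for every $t\in Q$, and $\mathcal X_k\subset\mathcal X_{k-1}$.

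(ii) Let $m=1$. Apply Lemma 2 to $G=\alpha^0(h-h(0))$ with $q=q_{k-1}+1$. Set $z_k=z_{k-1}+\alpha^0h(0)$. On $\mathcal X_k$,
$$|\sigma+\alpha^0\ell_{k-1}-z_{k-1}|\le e^{-q_k}+e^{-q_{k-1}-1}\le e^{-q_{k-1}},$$
so $\mathcal X_k\subset\mathcal X_{k-1}$.

(iii) Let $m=2$. We maintain the inequality
$$|A_k-A_{k-1}|\le\tfrac12e^{-p_{k-1}}\quad\text{on }U. \tag{10}$$
Summing (10) gives $|A_k|\le a'+1$ for all $k$, so $|\alpha|\le a'+2$ on $\mathcal X_k$. Inequality (10) also shows that the second condition in (8) at step $k$ implies the same condition at step $k-1$. It remains to arrange (10) and to check the first condition. Apply Lemma 1 to $h$, with $w=q_k+b_k+a'+1$.

Suppose that $|h|\le e^{-w}$. Set $z_k=z_{k-1}$ and $A_k=A_{k-1}$. On $\mathcal X_k$,
$$|\sigma+\alpha\ell_{k-1}-z_{k-1}|\le e^{-q_k}+(a'+2)e^{-w}\le2e^{-q_k}\le e^{-q_{k-1}}.$$

Suppose instead that $h$ is flat with level $\gamma$. The function $G=hA_{k-1}/\gamma$ is bounded by $1.1(a'+1)$. Apply Lemma 2 to it with $q=p_{k-1}+1$, and set
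$$z_k=z_{k-1}+\gamma G(0),\qquad A_k=\gamma G(0)/h .$$
Then $A_k-A_{k-1}=(\gamma/h)(G(0)-G)$, which gives (10). Furthermore,
$$\sigma+\alpha\ell_{k-1}-z_{k-1}=(\sigma+\alpha\ell_k-z_k)-h\,(\alpha-A_k).$$
On $\mathcal X_k$ this has modulus at most $e^{-q_k}+(b_k+2)e^{-p_k}\le e^{-q_{k-1}}$. So $\mathcal X_k\subset\mathcal X_{k-1}$ in both cases.

Let $T_k$ be the composition of the maps used in Steps 1 and 2, and let $\phi_k=\phi_{k-1}\circ T_k$ be the resulting chart. Lemma 2 was used at most once, with $q\le q_{k-m}+C\ln P_{k-1}$. Hence $T_k$ is a cut of type $(C\ln P_{k-1},q_{k-m})$, and we may take
$$P_k=P_{k-1}+q_{k-m}+C\ln P_{k-1}. \tag{11}$$
This completes the construction. It also gives $P_k\le CP_{k-1}$, and hence $\ln P_{k-1}\le Ck$.

*Step 3: proof of (a).* On $\mathcal X_k\subset\mathcal X_0$, condition (8) gives
$$|e^{z_k}-e^{\sigma+\alpha\ell_k}|\le2e^{-q_k}e^{\sigma^0+1+a'b_k}\le\epsilon/2 .$$
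Since the sets $\mathcal X_k$ are nested, (a) follows.

*Step 4: proof of (b).* By nesting, we may append sensors and assume $K\ge d$. Put $t_K=0$ and $t_{k-1}=T_k(t_k)$. Let $J_k=D\phi_k(t_k)$, so that $J_k=J_{k-1}DT_k(t_k)$. Define
$$\beta_k=-\ln\|J_{k-1}\|,\qquad B_k=\beta_1+\dots+\beta_k\qquad(1\le k\le K+1),$$
and $B_k=0$ for $k\le0$.

Since $\|J_0\|\le1$ and $\|DT_k\|\le1$, the $\beta_k$ are nonnegative and nondecreasing. Inequality (9) applies at $t_{k-1}$, so $b_k\le\beta_k+Ck$. Summing (11) gives
$$-\ln|\det J_k|\le P_k\le a'B_{k-m}+C(k+1)^2 . \tag{12}$$

Let $\varsigma_1\ge\dots\ge\varsigma_d$ denote singular values, and let $i<d$. The matrix $S=DT_k(t_k)$ is invertible, and $\|Sv\|\ge e^{-Ck}\|v\|$ on a hyperplane $H$. There is a subspace of dimension $i+1$ on which $\|J_{k-1}x\|\ge\varsigma_{i+1}(J_{k-1})\|x\|$. It meets $SH$ in dimension at least $i$. The max-min characterization of singular values gives
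$$\varsigma_i(J_k)\ge e^{-Ck}\varsigma_{i+1}(J_{k-1}).$$
Iterating, we get $\|J_{k+i-1}\|\ge e^{-C(k+1)}\varsigma_i(J_k)$ for $1\le i\le d$. Multiply these $d$ inequalities and use (12):
$$B_{k+d}\le B_k+a'B_{k-m}+C(k+1)^2\qquad(0\le k\le K+1-d). \tag{13}$$

Let $\lambda=\lambda_m(a')$ and $Y_k=\max_{0\le i\le k}\lambda^{-i}B_i$. Taking $k=0$ in (13) gives $Y_d\le C$. Since $\lambda^{-d}+a'\lambda^{-d-m}=1$, inequality (13) also gives
$$Y_{k+d}\le Y_{k+d-1}+C(k+1)^2\lambda^{-k}.$$
The last terms are summable, so $Y_{K+1}\le C$. Therefore
$$\|J_K\|=e^{-\beta_{K+1}}\ge\exp(-C\lambda^K).$$

Finally, take a real unit vector $v$ with $\|J_Kv\|=\|J_K\|$. Cauchy's estimate bounds the second derivatives of $\phi_K$ on $\frac12U$. So, for some $C_2\ge1$ depending only on $d$,
$$\|\phi_K(uv)-\phi_K(0)\|\ge u\|J_K\|-C_2u^2\qquad(0\le u\le\tfrac12).$$
With $u=\|J_K\|/(2C_2)$, this distance is at least $\|J_K\|^2/(4C_2)$. Both positions occur in $\mathcal X_K$, which proves (b). $\square$

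## Appendix D. Proof of Theorem 1

The upper bounds are given by Proposition 1. For the lower bounds, put $a'=a$ if $m\le1$, and fix any $a'\in(a,\bar a)$ if $m=2$. Choose nominal parameters $(\rho_n^0,\sigma_n^0,\alpha_n^0)$ whose unknown coordinates are interior to their admissible ranges, with $\alpha_n^0<a'$ if $m=2$. Choose $\Delta\in(0,1/2]$ such that the balls of radius $\Delta$ about the points $\rho_n^0$ are disjoint.

For distances $x\ge\Delta/2$ and $(\sigma,\alpha)$ near the nominal values, the first derivatives of $e^\sigma x^{-\alpha}$ are uniformly bounded. We can therefore choose neighborhoods $\mathcal V_n$, admissible in the unknown coordinates, with the following property. At every sensor outside the $n$-th ball, the contribution of any source in $\mathcal V_n$ is within $\epsilon/(2N)$ of the nominal contribution.

Run one adversary from Proposition 2 for each source. If a sensor lies in the $n$-th ball, pass it to the $n$-th adversary and obtain its answer $z$. Report $e^z$ plus the nominal contributions of the other sources. If a sensor lies in no ball, report the nominal total. By Proposition 2(a), every configuration in the product of the $N$ current sets is consistent with (1).

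After $L$ readings, some adversary has answered at most $L/N$ times. By Proposition 2(b), a correct strategy must have
$$2\delta\ge\exp\big(-C\lambda_m(a')^{L/N}\big).$$
Hence $L\ge N\ln\ln(1/\delta)/\ln\lambda_m(a')-C$. This settles $m\le1$. For $m=2$, divide by $\ln\ln(1/\delta)$, let $\delta\to0$, and then let $a'\downarrow a$. $\square$

## Appendix E. Proof of Proposition 3

A strategy for $\mathrm M_*$ must work when $\alpha=a$. Thus $L_*\ge L_1$, and Theorem 1 gives the lower bound.

For the upper bound, run Algorithm 1 with $m=2$ on the first source. Continue until its position is known within $\delta$ and $\alpha$ is confined to an interval $I\subset[a,\bar a]$ of length at most $\delta^{1+a}$. By Proposition 1, this takes at most $\ln\ln(1/\delta)/\ln\lambda_2+C$ readings.

For each remaining source, run Algorithm 1 with $m=1$ and $\lambda=\lambda_1$, but admit every $\alpha\in I$ in $\mathcal F_k$. In Appendix A, only (7) needs a new argument. Until the algorithm stops we have $R_k>\delta$, and so $0\le\ell_l(\rho)\le\ln(1/\delta)$ for $j\le l\le k$. Thus
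$$|\nu_l-\nu_j|\le\delta^{1+a}\ln(1/\delta)\le\delta^a\le W .$$
Since $|\nu_j|\le CW$ as before, (7) holds with a constant independent of $\delta$ and $\eta$. Each remaining source therefore needs at most $\ln\ln(1/\delta)/\ln\lambda_1+C$ readings. $\square$

## References

[1] F. Meng, X. Shen, Z. Wang, H. Liu, J. Wang, Y. Zhu and P. K. Varshney. Multiple-source ellipsoidal localization using acoustic energy measurements. arXiv:1911.07180, 2019.

[2] D. Li and Y. H. Hu. Energy-based collaborative source localization using acoustic microsensor array. *EURASIP Journal on Applied Signal Processing*, 2003(4):321–337, 2003.

[3] X. Sheng and Y. H. Hu. Maximum likelihood multiple-source localization using acoustic energy measurements with wireless sensor networks. *IEEE Transactions on Signal Processing*, 53:44–53, 2005.

[4] F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control*, 13:22–28, 1968.

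[5] G. C. Calafiore. Set-membership localization via range measurements. arXiv:2603.04867, 2026.

[6] G. C. Calafiore. Geometry-aware set-membership multilateration: directional bounds and anchor selection. arXiv:2603.14263, 2026.

[7] A. N. Bishop, B. Fidan, B. D. O. Anderson, K. Doğançay and P. N. Pathirana. Optimality analysis of sensor-target localization geometries. *Automatica*, 46:479–492, 2010.

[8] A. Xiao, F. Zhou and Q. Guo. Time-efficient active bearing-only localization with reception and coverage guarantees. arXiv:2610.07893, 2026.

[9] Y. Kaspi, O. Shayevitz and T. Javidi. Searching with measurement dependent noise. arXiv:1611.08959, 2016.

[10] O. Gila, M. T. Goodrich, Z. Hadizadeh, D. S. Hirschberg and S. Taherijam. The Marco Polo problem: a combinatorial approach to geometric localization. arXiv:2504.17955, 2025.

[11] V. Lecomte, G. Ódor and P. Thiran. The power of adaptivity in source identification with time queries on the path. arXiv:2002.07336, 2020.

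[12] G. W. Wasilkowski and F. Gao. On the power of adaptive information for functions with singularities. *Mathematics of Computation*, 58:285–304, 1992.

[13] J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[14] R. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20:327–341, 1973.

[15] Y. Yomdin. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity*, 24:54–76, 2008.

[16] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
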